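# A Short Error Analysis of Fitted Q-iteration with ReLU Networks and α-mixing Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Kang, Yuan and Zhu (2023) bound the error of deep fitted Q-iteration on α-mixing data, with a prefactor polynomial in the dimension. We give an elementary proof of their bound by rounding. Rounding the input to binary digits lets one hidden layer evaluate a Taylor polynomial exactly. Rounding the observations to finitely many labels lets us treat well-separated observations as independent. The network weights are unrestricted, and the sampling distribution need not have a density.

## 1 Introduction

Deep fitted Q-iteration (DFQI) estimates the optimal action-value function of a Markov decision process (MDP) by repeated least squares over a class of neural networks. Fan et al. (2020) analyzed it for independent data, and Kang et al. (2023) for α-mixing data. Other analyses treat β-mixing with constrained weights (Feng et al., 2023) and τ-mixing (Halgryn et al., 2026).

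The argument of Kang et al. imports four results: an error propagation theorem, a Bernstein inequality for mixing sequences (Modha & Masry, 1996), covering estimates based on the VC dimension of networks (Bartlett et al., 2019), and the approximation theorem of Jiao et al. (2023). The last rests on the long construction of Lu et al. (2021). Nagler (2026) has sharpened that construction and simplified its components, while retaining networks for approximate multiplication.

Our proof invokes none of these results. It is simpler in three respects. (1) The approximating network is built from two gates, one reading a binary digit and one multiplying by bits. No multiplication networks or exceptional regions are needed. (2) Dependence is handled directly from the definition of α-mixing, with no concentration inequality for dependent variables and no covering numbers. (3) The only outside facts are Warren's count of sign patterns, symmetrization for independent samples, and Carathéodory's theorem, all stated in Appendix A.3. The proof also avoids a step in the original statistical argument that VC dimension alone cannot justify (Remark C.1).

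Several ideas are borrowed. Storing bits in weights and counting sign patterns layer by layer go back to Bartlett et al. (1998), and Yarotsky (2018) applied the former to approximation. Liang & Srikant (2017) compute with binary digits of the input. Lemma C.2 adapts the halfspace containers of Braverman et al. (2019). For comparisons of mixing and independent samples, see Bradley (1983) and Yu (1994). Proposition C.1 is the standard propagation argument (Munos & Szepesvári, 2008; Fan et al., 2020). We prove each of these in the form needed.

## 2 Method and Results

Consider an MDP with discount $\zeta$, rewards in $[0,R_{\max}]$, and state-action pairs $U=(X,A)\in[0,1]^d$. Let $\mathcal F$ be the class of ReLU networks of width $\mathcal W$ and depth $\mathcal D$ that are bounded by $\mathcal B$. Iteration $j$ of DFQI draws a stationary batch $Z_i=(U_i,R_i,X_i')$, $1\le i\le n$, with $U_i\sim\mu$, and computes

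$$\widehat Q_j\in\arg\min_{Q\in\mathcal F}\widehat{\mathcal L}(Q),\qquad \widehat{\mathcal L}(Q)=\frac1n\sum_{i=1}^n\big(Q(U_i)-Y_i\big)^2,\qquad Y_i=R_i+\zeta\max_{a'}\widehat Q_{j-1}(X_i',a').\tag{1}$$

Let $\pi_j$ be greedy for $\widehat Q_j$. We make explicit three conventions that Kang et al. use tacitly.

- Each batch is independent of the earlier ones and of $\widehat Q_0$. Their algorithm samples inside the loop, and their proof holds $\widehat Q_{j-1}$ fixed.
- The targets satisfy $\|\mathcal T^*\widehat Q_{j-1}\|_\infty\le\mathcal B$, so that $\mathcal F$ can approximate them.
- The initial guess satisfies $\|\widehat Q_0\|_\infty\le R_{\max}/(1-\zeta)$.

The last two are automatic under the usual normalization $\mathcal B=R_{\max}/(1-\zeta)$.

**Definition 2.1 (α-mixing).** Let $\alpha_q$ be the supremum of $|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|$ over all $t$, all $E\in\sigma(Z_i:i\le t)$ and all $E'\in\sigma(Z_i:i\ge t+q)$. The sequence is *exponentially α-mixing* if $\alpha_q\le\bar\alpha\exp(-\bar a q^\eta)$ for all $q$, with constants $\bar\alpha,\bar a,\eta>0$.

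Throughout, $n\ge2$ and

$$N=n^{\frac{\eta}{1+\eta}},\qquad m=N^{\frac{d}{4(d+4\gamma)}}.$$

**Theorem 2.1.** *Let the batches be exponentially α-mixing, and let $\mathcal T^*\widehat Q_{j-1}$, $1\le j\le J$, lie in the Hölder class $\mathcal H^\gamma$ of Definition C.2, where $\gamma=s+r$. Let the width and depth be of order $m\log n$, in the sense that for some $\kappa\ge1$,*

$$\kappa^{-1}m\log n\le\mathcal W\le\kappa d^{s+1}m\log n,\qquad \kappa^{-1}m\log n\le\mathcal D\le\kappa m\log n.\tag{2}$$

*Then, with $C_{\nu,\mu}$ as in Definition C.1,*

$$\mathbb E\|Q^*-Q^{\pi_J}\|_{L_1(\nu)}\le\frac{2\sqrt C\,C_{\nu,\mu}\zeta}{(1-\zeta)^2}\,d^{s+(\gamma\vee1)/2}\,N^{-\frac{\gamma}{d+4\gamma}}(\log n)^{3/2}+\frac{4\zeta^{J+1}}{(1-\zeta)^2}R_{\max},$$

*where $C$ depends only on $s,B,\mathcal B,R_{\max},\eta,\bar a,\bar\alpha$ and the order constant $\kappa$.*

This is the bound of Kang et al. (2023, Theorem 2.1). The factor $d^{s+1}$ is permitted in (2) so that their architecture is included, with $\kappa$ depending only on $s$ and $\eta$. We do not need their assumption that $\mu$ is absolutely continuous, so finite action sets embedded in the cube are covered too. The proof in fact gives $d^{s+1/2}$ and $(\log n)^{5/4}$. For an arbitrary $\widehat Q_0\in\mathcal F$, the last term becomes $2\zeta^{J+1}\|Q^*-\widehat Q_0\|_\infty/(1-\zeta)$.

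## 3 Conclusion

Both parts of the one-step error become elementary after rounding. The digits of an input and of its local Taylor coefficients are so few that all the required monomials fit in one layer. The labels of an observation are numerous, but exponential mixing outweighs their number, and that number does not enter the leading term of the error.

## A Background and Notations

### A.1 Markov Decision Process

Write $P$ for the transition kernel and $\bar R$ for the mean reward. For a policy $\pi$, put

$$P^\pi Q(x,a)=\int Q(x',a')\,\pi(da'|x')P(dx'|x,a).$$

The action-value function of $\pi$ solves $Q^\pi=\bar R+\zeta P^\pi Q^\pi$. The optimal Bellman operator is

$$\mathcal T^*Q(x,a)=\bar R(x,a)+\zeta\int\max_{a'}Q(x',a')\,P(dx'|x,a).$$

Thus $\mathcal T^*Q\ge\bar R+\zeta P^\pi Q$, with equality when $\pi$ is greedy for $Q$. Its fixed point $Q^*$ satisfies $0\le Q^\pi\le Q^*\le R_{\max}/(1-\zeta)$. Let $\pi^*$ be greedy for $Q^*$. As in Kang et al., greedy policies and the minimizers in (1) are taken to exist and to be measurable.

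### A.2 ReLU-activated Feedforward Neural Networks

Let $\rho(y)=\max(y,0)$. A network has $\mathcal D$ hidden layers of $\mathcal W$ neurons and an affine output. Each neuron applies $\rho$ to its *preactivation*, an affine function of the preceding layer. One neuron can carry a nonnegative number to the next layer, and two can carry any number, so smaller networks can be padded to this size. The class $\mathcal F$ requires $\|Q\|_\infty\le\mathcal B$ and places no bound on the weights.

### A.3 Other Notations and Standard Facts

The letter $c$ denotes absolute constants, and $c_s$ constants depending only on $s$. The letter $C$ denotes constants with the dependence allowed in Theorem 2.1. None depends on $d$ or $n$. A *simplex* is the convex hull of a list of $d+1$ points, called its vertices, and may be degenerate. A function *changes sign* on a set if it takes both a positive and a negative value there.

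**(F1) Sign patterns** (Warren, 1968; Goldberg & Jerrum, 1995). Any $M\ge1$ real polynomials of degree at most $k\ge1$ in $p$ variables realize at most $(8ekM)^p$ sign vectors in $\{-,0,+\}^M$.

**(F2) Symmetrization** (Mohri et al., 2018, Chapter 3). Let $\xi_1,\dots,\xi_M$ be i.i.d. If a class of $[0,b]$-valued functions has at most $\Pi$ restrictions to any $M$ points, then

$$\mathbb E\sup_g\Big(\mathbb Eg(\xi_1)-\frac1M\sum_{i=1}^Mg(\xi_i)\Big)\le2b\sqrt{\frac{2\log\Pi}{M}}.$$

Our classes are finite or have Borel parametrizations, so measurability causes no difficulty.

**(F3) Carathéodory's theorem.** Each point of a polytope in $\mathbb R^d$ is a convex combination of at most $d+1$ vertices. Each point of a pointed polyhedral cone in $\mathbb R^{d+1}$ is a sum of at most $d+1$ points on extreme rays.

## B DFQI Algorithm

1. Choose $\widehat Q_0\in\mathcal F$.
2. For $j=1,\dots,J$, draw a new batch $Z_1,\dots,Z_n$ and compute $\widehat Q_j$ from (1).
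3. Return $\widehat Q_J$ and its greedy policy $\pi_J$.

## C Error Analysis

We first reduce the theorem to a single regression. Put $\varepsilon_j=\widehat Q_j-\mathcal T^*\widehat Q_{j-1}$.

**Definition C.1 (Concentration coefficients).** For a state-action distribution $\nu$, set

$$c_{\nu,\mu}(p)=\sup_{\pi^1,\dots,\pi^p}\Big\|\frac{d(\nu P^{\pi^1}\cdots P^{\pi^p})}{d\mu}\Big\|_\infty,\qquad C_{\nu,\mu}=(1-\zeta)^2\sum_{p\ge1}p\,\zeta^{p-1}c_{\nu,\mu}(p).$$

As in Kang et al., $C_{\nu,\mu}$ is assumed finite.

**Proposition C.1 (Error propagation).**

$$\mathbb E\|Q^*-Q^{\pi_J}\|_{L_1(\nu)}\le\frac{2\zeta C_{\nu,\mu}}{(1-\zeta)^2}\max_{j\le J}\mathbb E\|\varepsilon_j\|_{L_1(\mu)}+\frac{2\zeta^{J+1}}{1-\zeta}\|Q^*-\widehat Q_0\|_\infty.$$

*Proof.* Let $e_j=Q^*-\widehat Q_j$. Greediness gives

$$\zeta P^{\pi_{j-1}}e_{j-1}-\varepsilon_j\le e_j\le\zeta P^{\pi^*}e_{j-1}-\varepsilon_j.$$

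Iterating, we find products $P_l^\pm$ of $l$ policy kernels with

$$\pm e_J\le\sum_{l=0}^{J-1}\zeta^lP_l^\pm|\varepsilon_{J-l}|+\zeta^J\|e_0\|_\infty.\tag{3}$$

Next, $Q^*-Q^{\pi_J}=\zeta(P^{\pi^*}-P^{\pi_J})Q^*+\zeta P^{\pi_J}(Q^*-Q^{\pi_J})$, and $(P^{\pi^*}-P^{\pi_J})\widehat Q_J\le0$. Hence

$$0\le Q^*-Q^{\pi_J}\le\sum_{i\ge0}\zeta^{i+1}(P^{\pi_J})^i(P^{\pi^*}-P^{\pi_J})e_J.$$

Insert (3) and integrate against $\nu$. A pair $(i,l)$ with $i+l+1=p$ contributes at most $2\zeta^pc_{\nu,\mu}(p)\|\varepsilon_{J-l}\|_{L_1(\mu)}$, and there are at most $p$ such pairs. The terms in $e_0$ sum to $2\zeta^{J+1}\|e_0\|_\infty/(1-\zeta)$. Take expectations. ∎

Until Section C.4, fix $j$ and condition on $\widehat Q_{j-1}$. Write $f=\mathcal T^*\widehat Q_{j-1}$ and $\mathcal L(Q)=\mathbb E(Q(U_1)-Y_1)^2$. The pairs $(U_i,Y_i)$ are stationary and inherit the mixing bound. Moreover, $|Y_i|\le R_{\max}+\mathcal B$ and $\mathbb E[Y_i|U_i]=f(U_i)$.

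**Lemma C.1.**

$$\mathbb E\|\widehat Q_j-f\|_{L_2(\mu)}^2\le\mathbb E\sup_{Q\in\mathcal F}\big(\mathcal L(Q)-\widehat{\mathcal L}(Q)\big)+\inf_{Q\in\mathcal F}\|Q-f\|_{L_2(\mu)}^2.$$

*Proof.* For fixed $Q\in\mathcal F$, minimality gives $\mathcal L(\widehat Q_j)\le\sup_{\mathcal F}(\mathcal L-\widehat{\mathcal L})+\widehat{\mathcal L}(Q)$. Take expectations, subtract $\mathcal L(f)$, and use $\mathcal L(\cdot)-\mathcal L(f)=\|\cdot-f\|^2_{L_2(\mu)}$. ∎

### C.1 Statistical Error

A network with unrestricted weights can be arbitrarily steep, so we round to simplices adapted to $\mu$ instead of a fixed grid.

**Lemma C.2.** *Let $0<\delta\le1/2$. There is a Borel map assigning to each $u\in[0,1]^d$ a simplex $\Delta(u)$, with $u\in\Delta(u)\subseteq[0,1]^d$, that takes at most $(2d/\delta)^{cd^3}$ values and satisfies*

$$\mu\{u:h\text{ changes sign on }\Delta(u)\}\le\delta\qquad\text{for every affine }h.$$

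*Proof.* A *wedge* is a set $\{g>0>g'\}$ with $g,g'$ affine. By (F1), wedges cut at most $(16eM)^{2d+2}$ subsets from $M$ points. By (F2), there is therefore a set $S$ of at most $(2d/\delta)^c$ points such that every wedge missing $S$ has mass at most $\delta/(d+1)^2$. Add the origin and the unit vectors to $S$.

Let $H$ consist of the affine functions with unit coefficient vector that vanish at $d$ affinely independent points of $S$. Then $H=-H$ and $|H|\le2|S|^d$. The polytope

$$\Gamma(u)=\{v\in[0,1]^d:\ g(v)\ge0\text{ for all }g\in H\text{ with }g(u)\ge0\}$$

contains $u$. Using (F3), let $\Delta(u)$ be the first simplex, in a fixed order, that contains $u$ and is spanned by vertices of $\Gamma(u)$. All these polytopes together have at most $(|H|+2d)^d$ vertices, which gives the count.

Given $h$, choose signs $\sigma_x=\pm1$ with $\sigma_xh(x)\ge0$ for $x\in S$. The affine functions $g$ with $\sigma_xg(x)\ge0$ on $S$ form a pointed cone. An extreme ray has $d$ independent tight constraints, so it is spanned by a member of $H$. By (F3), $h$ is a nonnegative combination of at most $d+1$ functions $h_i\in H$ from this cone.

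If the numbers $h_i(u)$ are all nonnegative or all nonpositive, then $h$ does not change sign on $\Gamma(u)$. Otherwise $u$ lies in one of the at most $(d+1)^2$ wedges $\{h_i>0>h_l\}$, each of which misses $S$. ∎

**Theorem C.1.** *If $d\le\min(\mathcal W,\log n)$, then*

$$\mathbb E\sup_{Q\in\mathcal F}\big(\mathcal L(Q)-\widehat{\mathcal L}(Q)\big)\le C\,\mathcal W\mathcal D\sqrt{\frac{\log n}{N}}.$$

*Proof.* The loss is bounded, so we may assume $\mathcal W\mathcal D\le\sqrt N$.

*Step 1: round the data.* The *tests* of a network $Q$ are its $\mathcal W\mathcal D$ preactivations and, as a last layer, the functions $Q-l/n$ for integers $|l|\le\mathcal Bn$. There are $T\le Cn$ tests. Call a simplex *good* for $Q$ if no test changes sign on its set of vertices, and *bad* otherwise.

Replacing each ReLU by the identity or by zero, in all possible ways, turns the tests into at most $T2^{\mathcal W\mathcal D}$ affine functions. Suppose no test in the first $i$ layers changes sign on the vertices of a simplex. By induction on $i$, each ReLU in those layers acts as the identity or as zero throughout the simplex. Each test in layer $i+1$ then agrees on the simplex with one of our affine functions.

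Thus one of these affine functions changes sign on any bad simplex. On a good simplex, $Q$ is affine and crosses no level $l/n$, so it oscillates by at most $1/n$.

Apply Lemma C.2 with $\delta=(nT2^{\mathcal W\mathcal D})^{-1}$. For each $Q$, the simplex $\Delta(U_1)$ is bad with probability at most $1/n$. The labels

$$\xi_i=\big(\Delta(U_i),\lfloor nY_i\rfloor/n\big)$$

do not depend on $Q$. They take at most $\Lambda$ values, where

$$\log\Lambda\le Cd^3(\mathcal W\mathcal D+\log n)\le C\sqrt N(\log n)^3.\tag{4}$$

Let $v_\Delta$ be the first vertex of $\Delta$, and define

$$g_Q(\Delta,y)=\big(\lfloor nQ(v_\Delta)\rfloor/n-y\big)^2\,\mathbf 1\{\Delta\text{ is good for }Q\}\in[0,C].$$

If $\Delta(U_i)$ is good, $g_Q(\xi_i)$ is within $C/n$ of $(Q(U_i)-Y_i)^2$. Otherwise it is zero, and so does not exceed that loss. Consequently, for all $Q\in\mathcal F$,

$$\mathcal L(Q)-\widehat{\mathcal L}(Q)\le\mathbb Eg_Q(\xi_1)-\frac1n\sum_{i=1}^ng_Q(\xi_i)+\frac Cn.\tag{5}$$

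*Step 2: count.* The values of $g_Q$ at up to $n$ given labels are determined by the signs of the tests at up to $(d+1)n$ vertices. The network has $p\le4\mathcal W^2\mathcal D$ parameters. Once the signs in earlier layers are fixed, the tests of the next layer at these vertices are polynomials of degree at most $\mathcal D+1$ in the parameters. Applying (F1) once per layer bounds the number $\Pi$ of restrictions of $\{g_Q\}$ by

$$\log\Pi\le p(\mathcal D+1)\log\big(8e(\mathcal D+1)(d+1)nT\big)\le C\,\mathcal W^2\mathcal D^2\log n.\tag{6}$$

*Step 3: pass to independent labels.* Let $q=\lceil n/N\rceil$, so that $q^\eta\ge N$. Split $\{1,\dots,n\}$ into residue classes modulo $q$. Each has at least $\lfloor n/q\rfloor\ge N/4$ elements.

Let $\Xi$ be the vector of labels preceding $\xi_i$ in its class. For each possible label $z$, separating positive from negative terms gives

$$\sum_\omega\big|\mathbb P(\Xi=\omega,\xi_i=z)-\mathbb P(\Xi=\omega)\mathbb P(\xi_i=z)\big|\le2\alpha_q.$$

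Sum over $z$ and induct along the class. The total variation distance between the labels of the class and an i.i.d. sample is then at most

$$n\Lambda\alpha_q\le n\bar\alpha\exp\big(C\sqrt N(\log n)^3-\bar aN\big)\le C/n,$$

by (4) and $n=N^{1+1/\eta}$.

By (F2), the expected supremum over $Q$ of $\mathbb Eg_Q(\xi_1)$ minus the average of $g_Q$ over one class is at most $C\sqrt{(\log\Pi)/N}+C/n$. The average in (5) is a convex combination of the class averages, so (6) finishes the proof. ∎

**Remark C.1** (not used in the proof). Kang et al. combine a tail bound for one fixed function with a cover that depends on the sample. Under α-mixing, VC dimension alone does not justify this step.

Consider the stationary random walk on a non-bipartite Ramanujan graph of degree at least $16n^2$ and girth greater than $2n$ (Lubotzky et al., 1988). Its spectral gap gives $\alpha_q\le2^{-q}$. The vertex sets of $n$-vertex paths have VC dimension at most 2: among three vertices on such a path, any other such path through the outer two contains the middle one. Each of these sets has mass at most $1/n$. Yet with probability at least $1-1/n$ the walk does not backtrack, and one of the sets contains the whole sample. This is why Step 1 uses the geometry of $\mathbb R^d$.

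### C.2 Approximation Error

**Definition C.2 (Hölder class).** Let $\gamma=s+r$, with $s\in\mathbb N_0$ and $r\in(0,1]$. The class $\mathcal H^\gamma$ consists of the functions $f$ on $[0,1]^d$ with $|\partial^\tau f|\le B$ for all multi-indices $|\tau|\le s$, and $|\partial^\tau f(u)-\partial^\tau f(v)|\le B\|u-v\|_\infty^r$ for $|\tau|=s$.

**Theorem C.2.** *There is $c_s\ge3$ with the following property. Let $f\in\mathcal H^\gamma$ satisfy $|f|\le\mathcal B$ $\mu$-almost everywhere, and let $k\ge1$ be an integer. If $\mathcal W,\mathcal D\ge c_sd^sk2^{dk/4}$, then*

$$\inf_{Q\in\mathcal F}\|Q-f\|_{L_2(\mu)}\le8Bd^s2^{-k\gamma}.$$

*Proof.* We use two gates. For $y\in[0,1]$ and bits $b_1,\dots,b_p$, the *product gate* is the single neuron

$$y\,b_1\cdots b_p=\rho(y+b_1+\dots+b_p-p).$$

The *digit gate* outputs $b=\mathbf 1\{y\ge1/2\}$ and the remainder $2y-b\in[0,1]$. Applied $t$ times, it gives $t$ binary digits representing $y$ to within $2^{-t}$. It reads a terminating expansion $0.b_1\cdots b_t$ exactly. We allow this discontinuous gate until Step 4.

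*Step 1: round the Taylor polynomial.* Put $t=(s+1)k$. Let $z$ and $\tilde u$ be the points given by the first $k$ and the first $t$ digits of each coordinate of $u$. For $|\tau|\le s$, the first $t$ digits of $(\partial^\tau f(z)+B)/(2B)$ determine, by an affine formula, a number $a_\tau(z)$ within $2B2^{-t}$ of $\partial^\tau f(z)$. Together these digits form the *word* of $z$, of length

$$\ell=t\binom{d+s}{s}\le(s+1)^2d^sk.$$

Define

$$F(u)=\sum_{|\tau|\le s}\frac{a_\tau(z)}{\tau!}(\tilde u-z)^\tau.$$

We have $|f(u)-f(\tilde u)|\le Bd^s2^{-k\gamma}$, by the Hölder condition if $s=0$ and by the gradient bound if $s\ge1$. Since $\sum_{|\tau|=i}1/\tau!=d^i/i!$, the Taylor remainder at $\tilde u$ is at most $Bd^s2^{-k\gamma}$, and rounding the coefficients costs at most $2eBd^s2^{-t}$. Hence

$$\|F-f\|_\infty\le8Bd^s2^{-k\gamma}.\tag{7}$$

We now compute $F$ exactly.

*Step 2: retrieve the word.* Extract the $dt$ digits of $\tilde u$ and carry them forward. Split the $dk$ digits of $z$ into four blocks of length at most $\lceil dk/4\rceil$. Read these as indices $i_1,\dots,i_4\in\{1,\dots,w\}$, where $w=2^{\lceil dk/4\rceil}$. Each indicator $\chi_{h,i}=\mathbf 1\{i_h=i\}$ is a product of digits and complemented digits. So one layer computes all $4w$ of them, and we carry these forward too.

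For each $(i_1,i_2,i_3)$, concatenate the $w$ words indexed by $i_4$ into the terminating binary expansion of a number $\theta(i_1,i_2,i_3)\in[0,1)$. Unused indices receive the zero word. Then

$$\theta(i_1,i_2,i_3)=\sum_{i''=1}^w\sum_{i'=1}^w\Big(\sum_{i=1}^w\theta(i,i',i'')\chi_{1,i}\Big)\chi_{2,i'}\,\chi_{3,i''}.$$

Each of the $w^2$ outer summands is one product gate. Arrange them in $w$ layers of $w$ gates, with one more neuron per layer for the running sum.

Now read the $w\ell$ digits of this number in turn. Multiply the $p$-th digit of the $i$-th word by $\chi_{4,i}$ and add it to the $p$-th of $\ell$ registers, which start at zero. At the end, the registers hold the word of $z$.

*Step 3: evaluate.* The vector $\tilde u-z$ is linear in the input digits, and each $a_\tau(z)$ is affine in the registers. So $F$ is a fixed polynomial of degree at most $s+1$ in $dt+\ell$ bits. Each monomial is one product gate, so one layer of at most $(dt+\ell+1)^{s+1}$ neurons computes $F$.

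Altogether, the depth is at most $cw\ell$ and the width is at most $c\big(w+(dt+\ell+1)^{s+1}\big)$. The second term in the width is bounded by a polynomial in $dk$ depending only on $s$, and hence by $c_s2^{dk/4}$. Both depth and width are therefore at most $c_sd^sk2^{dk/4}$.

*Step 4: remove the discontinuities.* Replace each $\mathbf 1\{y\ge1/2\}$ by

$$\rho\big(\lambda(y-\tfrac12)+1\big)-\rho\big(\lambda(y-\tfrac12)\big).$$

For each fixed $y$, this equals the indicator for all large $\lambda$. Clip the output by $y\mapsto\rho(y+\mathcal B)-\rho(y-\mathcal B)-\mathcal B$. After enlarging $c_s$, this gives networks $Q_\lambda\in\mathcal F$.

There are finitely many gates, so for each $u$, the value $Q_\lambda(u)$ equals the clipped value of $F(u)$ for all large $\lambda$. Clipping does not increase the distance to $f$ where $|f|\le\mathcal B$. Dominated convergence and (7) give the claim. ∎

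### C.3 Bounding the Excess Risk

**Theorem C.3.** *Under the assumptions of Theorem 2.1, for every $j\le J$,*

$$\mathbb E\|\varepsilon_j\|_{L_2(\mu)}^2\le C\,d^{2s+1}N^{-\frac{2\gamma}{d+4\gamma}}(\log n)^{5/2}.$$

*Proof.* Put $K=N^{1/(d+4\gamma)}$, so that $m=K^{d/4}$ and $m^2/\sqrt N=K^{-2\gamma}$. Choose $K_0\ge2$, depending only on $s$ and $\kappa$, such that $c_sd^sK_0^{-d/4}\le1/(2\kappa)$ for all $d\ge1$.

If $K<2K_0$, the claim follows from $\|\varepsilon_j\|_\infty\le2\mathcal B$ and $\gamma\le s+1$.

Otherwise let $k=\lfloor\log_2(K/K_0)\rfloor$. Then $1\le k\le2\log n$, and

$$d\le c_sd^sk2^{dk/4}\le\kappa^{-1}m\log n\le\min(\mathcal W,\mathcal D).$$

Also $4^d\le K^d\le n$, so $d\le\log n$. Thus Theorems C.1 and C.2 both apply. By Lemma C.1 and (2),

$$\mathbb E\|\varepsilon_j\|_{L_2(\mu)}^2\le Cd^{s+1}\frac{m^2}{\sqrt N}(\log n)^{5/2}+64B^2d^{2s}\Big(\frac{2K_0}{K}\Big)^{2\gamma}\le Cd^{2s+1}K^{-2\gamma}(\log n)^{5/2}.$$

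This bound does not depend on $\widehat Q_{j-1}$, so it also holds unconditionally. ∎

### C.4 Proof of Theorem 2.1

*Proof.* By the Cauchy–Schwarz inequality and Theorem C.3,

$$\mathbb E\|\varepsilon_j\|_{L_1(\mu)}\le\sqrt C\,d^{s+1/2}N^{-\frac{\gamma}{d+4\gamma}}(\log n)^{5/4}.$$

Insert this and $\|Q^*-\widehat Q_0\|_\infty\le2R_{\max}/(1-\zeta)$ into Proposition C.1. Since $d^{1/2}\le d^{(\gamma\vee1)/2}$ and $(\log n)^{5/4}\le2(\log n)^{3/2}$ for $n\ge2$, the stated bound follows after enlarging $C$. ∎
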